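# EVALUATION COMPLEXITY OF MULTIVALUED NONEXPANSIVE FIXED POINT PROBLEMS WITHOUT THE ENDPOINT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for multivalued mappings usually assume the endpoint condition $Sp=\{p\}$. We study how many evaluations are needed, without this condition, to find $x$ with $d(x,Sx)\le\varepsilon$. Here $S$ is a nonexpansive self-mapping of a compact convex set, with closed but not necessarily convex values. We prove that a bound polynomial in $\log(1/\varepsilon)$ holds on every compact convex subset of a nonzero real normed space if and only if the space is isometric to the line or to the plane with the maximum norm. Every other finite-dimensional polyhedral space contains such a set on which the deterministic complexity has the exact order $1/\varepsilon$, so that Halpern's iteration with Nadler's selection is optimal there. Examples are the regular hexagon and the cube, each in its own norm. In the Euclidean plane, by contrast, a randomized extrapolation method needs only $O(\varepsilon^{-7/8}\log^{5/2}(1/\varepsilon))$ evaluations in expectation.

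**Keywords.** Endpoint condition; Evaluation complexity; Halpern iteration; Multivalued nonexpansive mapping; Normed plane; Randomized algorithm.

**2020 Mathematics Subject Classification.** 47H04, 47H09, 47H10, 68Q17.

## 1. INTRODUCTION

Let $X$ be a real normed space with closed unit ball $B$, and let $C\subset X$ be nonempty, convex, and compact. Denote by $CB(C)$ the family of nonempty closed subsets of $C$, with the Pompeiu–Hausdorff metric $H$. A mapping $S:C\to CB(C)$ satisfying $H(Sx,Sy)\le q\|x-y\|$ is *nonexpansive* if $q=1$, and a *$q$-contraction* if $q<1$. For nonexpansive $S$ and $\varepsilon>0$, we consider the problem

$$\text{find } x\in C \text{ such that } d(x,Sx)\le\varepsilon. \tag{1.1}$$

A solution exists by Nadler's theorem [1], applied to a contraction close to $S$.

In 2023, Uzor et al. [2] combined a fixed point problem for multivalued demicontractive mappings $S_i$ with split equilibrium and variational inclusion problems in Hilbert spaces. The mappings enter their inertial method through the step

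$$t_n=\beta_{n,0}g_n+\sum_{i=1}^m\beta_{n,i}h_{n,i},\qquad h_{n,i}\in S_ig_n. \tag{1.2}$$

Their convergence theorem requires the *endpoint condition* $S_ip=\{p\}$ at the common fixed points, and their corollary moves the hypotheses to the best approximation operators. Under this condition, every selection in (1.2) behaves towards $p$ like a single-valued mapping. It is natural to ask whether the condition is only a convenience of proof, and whether acceleration is possible without it.

For single-valued mappings, Halpern's iteration [3] solves (1.1) with $O(1/\varepsilon)$ evaluations [4]. This order is optimal if the dimension may grow with $1/\varepsilon$ [5]. In fixed dimension, bounds polynomial in $\log(1/\varepsilon)$ are known for the Euclidean norm [6], the maximum norm [7, 8], and all $\ell_p$ norms [9]. For multivalued contractions, Vlatakis-Gkaragkounis and Xiong [10] recently showed that a circuit formulation of Nadler's theorem is equivalent to a CLS-complete problem.

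In this paper, we count evaluations for (1.1) in a fixed norm, with neither the endpoint condition nor convexity of the values. Our results are as follows:

(i) among nonzero spaces, exactly two up to isometry, $\mathbb R$ and $\ell_\infty^2$, admit polylogarithmic bounds on all compact convex subsets;

(ii) on the unit ball of every other polygonal plane, and of $\ell_\infty^3$, the deterministic complexity has the exact order $1/\varepsilon$, so no inertial or cutting-plane device can improve on Halpern's iteration there;

(iii) the lower bounds hold for contractions with at most 24 points in each value, and they hold for randomized methods up to a factor $\log^2(1/\varepsilon)$;

(iv) in the Euclidean plane, a randomized method improves on the order $1/\varepsilon$ by a power of $\varepsilon$.

Hidden paths are a standard source of lower bounds [11, 12, 13]. Lemma 4.5 uses the adversary idea of Aaronson [14] and unpredictable paths in the manner of Häggström and Mossel [15]; see also [12]. Algorithm 3.3 uses the random start of Aldous [16] and the Lipschitz sweep of Evtushenko [17].

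Section 2 collects geometric facts, Section 3 states three algorithms, and Section 4 proves the bounds. Sections 5 and 6 contain examples and open questions.

## 2. PRELIMINARIES

An *evaluation* at $x\in C$ reveals the whole set $Sx$. All other computation is free. Let $N(C,\varepsilon)$ be the least number of evaluations with which a deterministic algorithm solves (1.1) for every nonexpansive $S:C\to CB(C)$. Define $N_r(C,\varepsilon)$ in the same way for randomized algorithms that succeed with probability at least $1/2$ for every $S$.

We write $[t]_\sigma=\max\{-\sigma,\min\{t,\sigma\}\}$. A continuous piecewise affine mapping with finitely many pieces is $L$-Lipschitz if its linear parts have norm at most $L$.

**Lemma 2.1.** *The following facts hold.*

(i) [18] *Every nonempty closed convex subset of a normed plane is a nonexpansive retract of the plane.*

(ii) [19] *A real 1-Lipschitz function on a subset of a metric space has a 1-Lipschitz extension to the whole space.*

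(iii) [20] *A convex function on $\mathbb R^d$ has a second-order Taylor expansion at almost every point.*

(iv) [21] *A line through the centroid of a planar convex body leaves at most $5/9$ of its area on either side.*

We call $\nu$ a *descent vector at* $a$ if $\|a-s\nu\|<\|a\|$ for some $s>0$. By convexity, the inequality then holds for all smaller $s>0$. The set of such pairs $(a,\nu)$ is open. If the norm has derivative $\phi$ at $a$, the condition is $\phi(\nu)>0$.

**Lemma 2.2.** *Let $X$ be a plane and $\nu\ne0$. Take a functional $\phi$ of norm one with $\phi(\nu)=0$ and a unit vector $u$ with $\phi(u)=1$. Define $\psi$ by $x=\phi(x)u+\psi(x)\nu$. Then $x\mapsto x-\psi(x)\nu$ has norm one, and $\psi(a)>0$ whenever $\nu$ is a descent vector at $a$.*

*Proof.* The first assertion is clear. The convex function $s\mapsto\|a-s\nu\|$ is at least $|\phi(a)|$, with equality at $s=\psi(a)$. Hence it is nondecreasing on $[\psi(a),\infty)$. □

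**Lemma 2.3.** *Let $X$ be a plane or $\ell_\infty^3$, and let $\nu$ be a descent vector at $p'-p$. There are open balls $V\ni p$ and $V'\ni p'$ such that, for every small $\sigma>0$, some nonexpansive $R:X\to X$ satisfies*

$$Rz=z+\sigma\nu\ \text{ on }V,\qquad Rz=z\ \text{ on }V',\qquad \|Rz-z\|\le\sigma\|\nu\|\ \text{ on }X.$$

*Proof.* In a plane, Lemma 2.2 gives $\psi(p'-p)>0$. With $o=(p+p')/2$, put

$$Rz=z+\min\{\sigma,\max\{0,\psi(o-z)\}\}\,\nu .$$

Its linear parts have norm one, and the other properties hold for small balls.

In $\ell_\infty^3$, choose small disjoint balls and $s>0$ with $\|z'-z-s\nu\|<\|z'-z\|$ on $V\times V'$. For $\sigma\le s$, the prescribed mapping is nonexpansive on $V\cup V'$. Extend its $k$th coordinate by Lemma 2.1(ii) and truncate it to $[z_k-\sigma\|\nu\|,\,z_k+\sigma\|\nu\|]$. □

**Lemma 2.4.** *If $\dim X\ge3$, then some two-dimensional subspace of $X$ is not isometric to $\ell_\infty^2$.*

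*Proof.* We may assume that $\dim X=3$. Suppose that all central sections of $B$ are parallelograms. Then distinct extreme points of a section are at distance 2. The same follows for the extreme points of $B$, so $B$ is a polytope.

Take two adjacent edges of a facet, and in each a relative interior point close to their common vertex. The plane through $0$ and these two points contains neither edge, since otherwise it would contain the facet. Hence both points are extreme in the section. Their distance is less than 2, a contradiction. □

## 3. THE ALGORITHMS

The first method is Halpern's iteration with Nadler's selection.

---

**Algorithm 3.1.** The Anchored Method

**Step 0.** Choose $x_0\in C$ and $y_0\in Sx_0$, and set $k=0$.

**Step 1.** Compute $x_{k+1}=\frac2{k+3}x_0+\frac{k+1}{k+3}y_k$.

**Step 2.** Let $y_{k+1}$ be a point of $Sx_{k+1}$ nearest to $y_k$. Increase $k$ by one and go to Step 1.

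---

The other two methods work under the following condition, in which $C\subset B$ is a matter of scaling.

**Condition A.** $X$ is a plane, $C\subset B$, $\Pi:X\to C$ is a nonexpansive retraction, and $0<\varepsilon\le1$. We put

$$\mu=\varepsilon/2,\qquad q=1-\mu,\qquad Tx=qS(\Pi x),\qquad f(x)=d(x,Tx).$$

Then $T$ is a $q$-contraction on $X$ with values in $B$, and $f$ is 2-Lipschitz. If $f(x)\le\mu$, some $y\in S(\Pi x)$ satisfies $\|\Pi x-y\|\le\|x-y\|\le2\mu$. Thus $\Pi x$ solves (1.1).

For $X=\ell_\infty^2$, write $x(a,b)=(b+a,b-a)$ and

$$\gamma(a,b)=\max_{y\in Tx(a,b)}\min\{y_1-b-a,\ y_2-b+a\}.$$

---

**Algorithm 3.2.** The Double Bisection Method in $\ell_\infty^2$

**Step 0.** Let $\eta$ be the largest number $3\cdot2^{-k}$ not exceeding $\mu/3$. For any $a$, compute $\tilde b(a)$ as follows. Bisect $[-|a|-1,-|a|+1]$, keeping $\gamma(a,\cdot)\ge0$ at the left end and $\gamma(a,\cdot)\le0$ at the right end, until the length is less than $\mu\eta/2$. Return the left end.

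**Step 1.** Set $a=0$ and $\delta=3$.

**Step 2.** While $\delta>\eta$, halve $\delta$ and replace $a$ by a maximizer of $\tilde b$ on $\{a-\delta,a,a+\delta\}$.

**Step 3.** Output $\Pi x(a,\tilde b(a))$.

---

**Algorithm 3.3.** The Randomized Extrapolation Method in the Euclidean Plane

**Step 0.** Put $J=\lceil\mu^{-3/4}\rceil$, $\Lambda=\ln(J+2)$, $\ell=\mu J/32$, and $\lambda^*=1/(100\Lambda)$. Evaluate $f$ at $0$ and at $n=\lceil\mu^{-7/8}\rceil$ independent uniform points of $2B$. Let $x$ be the best of these points.

**Step 1.** Put $\varrho=f(x)$. If $\varrho\le\mu$, output $\Pi x$. Otherwise let $x+v$ be a point of $Tx$ nearest to $x$, and draw $r$ uniformly from $[J\varrho/5,2J\varrho/5]$.

**Step 2.** For $\lambda=\ell,2\ell,4\ell,\dots$ not exceeding $\lambda^*$, sweep the arc

$$A_\lambda=\{z:\|z-x\|=r,\ \angle(z-x,v)\le3\sqrt{\Lambda\lambda}\}$$

from one end to the other. If the current point $z$ satisfies $f(z)\le(1-\lambda/2)\varrho$, set $x=z$ and go to Step 1. Otherwise advance by the arc length $(f(z)-(1-\lambda)\varrho)/2$.

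**Step 3.** If all sweeps fail, put $x_0=x$ and $y_0=x+v$. For $k<J$, compute

$$x_{k+1}=x+\tfrac{k+1}{k+2}(y_k-x),\qquad y_{k+1}\in Tx_{k+1}\text{ nearest to }y_k. \tag{3.1}$$

Set $x=x_J$ and go to Step 1.

---

**Remark 3.1.** (i) In Algorithm 3.3, we take $\varepsilon$ so small that $J\ge24$ and $\ell\le\lambda^*$.

(ii) All three algorithms need only nearest points of the values. Indeed, $\gamma(a,b)=K-d(x(a,b+K),Tx(a,b))$ for large $K$.

## 4. THE COMPLEXITY ANALYSIS

We begin with the upper bounds. The first lemma is the argument of [4], which compares only consecutive iterates.

**Lemma 4.1.** *Algorithm 3.1 satisfies $d(x_k,Sx_k)\le4D/(k+3)$, where $D=\operatorname{diam}C$.*

*Proof.* For $k\ge1$, we have $\|y_k-y_{k-1}\|\le\|x_k-x_{k-1}\|$. Therefore

$$\|x_{k+1}-x_k\|\le\frac{k+1}{k+3}\|x_k-x_{k-1}\|+\frac{2D}{(k+2)(k+3)}.$$

Induction gives $\|x_{k+1}-x_k\|\le2D/(k+3)$. Also $\|x_{k+1}-y_k\|\le2D/(k+3)$. □

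**Lemma 4.2.** *Under Condition A with $X=\ell_\infty^2$, Algorithm 3.2 solves (1.1) with $O(\log^2(2/\varepsilon))$ evaluations.*

*Proof.* Since $T$ is a $q$-contraction with values in $B$,

$$\mu s\le\gamma(a,b)-\gamma(a,b+s)\le2s\quad(s\ge0),\qquad \big|\gamma(a,b)+b+|a|\big|\le1. \tag{4.1}$$

Thus $\gamma(a,\cdot)$ has a unique zero $b(a)$, which lies in the interval of Step 0. Moreover,

$$b(a)-\mu\eta/2<\tilde b(a)\le b(a).$$

It follows that $\tilde b(0)\ge-2\ge\tilde b(\pm3)$. Step 2 preserves the inequalities $\tilde b(a)\ge\tilde b(a\pm\delta)$, so at the end $\tilde b(a)\ge\tilde b(a\pm\eta)$.

Let $x=x(a,\tilde b(a))$. There is $y\in Tx$ such that both coordinates of $v=y-x$ are nonnegative. Suppose that $v_1>\mu$. Put $x'=x+(\eta,-\eta)$ and choose $y'\in Tx'$ with $\|y'-y\|\le q\eta$. Then

$$y_1'-x_1'\ge v_1-2\eta\ge\mu\eta,\qquad y_2'-x_2'\ge v_2+\eta-q\eta\ge\mu\eta.$$

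By (4.1), $b(a+\eta)\ge\tilde b(a)+\mu\eta/2$. Hence $\tilde b(a+\eta)>\tilde b(a)$, a contradiction. Symmetrically $v_2\le\mu$, so $f(x)\le\mu$.

There are $O(\log(2/\varepsilon))$ bisections, each with $O(\log(2/\varepsilon))$ evaluations. □

The next lemma says that a Euclidean run of (3.1) either makes good progress or is almost straight.

**Lemma 4.3.** *Let $x,v,\varrho,r$ be as in Step 1 of Algorithm 3.3. Suppose that a run of (3.1) has $f(x_J)>(1-\lambda^*)\varrho$. Then one of the arcs $A_\lambda$ in Step 2 contains a point $z$ with $f(z)\le(1-\lambda)\varrho$.*

*Proof.* Translate and scale so that $x=0$ and $\varrho=1$. Put

$$a_k=\frac{y_k}{k+2},\qquad s_k=x_{k+1}-x_k,\qquad e_k=y_{k+1}-y_k,\qquad\alpha_k=\frac1{k+3},$$

where $x_{J+1}$ is also defined by (3.1). Then $a_0=s_0=v/2$, $y_k-x_k=a_k+s_k$, $\|e_k\|\le q\|s_k\|$, and

$$a_{k+1}=(1-\alpha_k)a_k+\alpha_ke_k,\qquad s_{k+1}=\alpha_ka_k+(1-\alpha_k)e_k.$$

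Let $E_k=2\|a_k\|^2+2\|s_k\|^2$. We have $E_0=1$, $\|y_k-x_k\|^2\le E_k$, and

$$\begin{aligned}E_k-E_{k+1}&=2(\|s_k\|^2-\|e_k\|^2)+4\alpha_k(1-\alpha_k)\|a_k-e_k\|^2\\&\ge2\mu\|s_k\|^2+2\alpha_k\|a_k-e_k\|^2.\end{aligned} \tag{4.2}$$

The numbers $\lambda_k=1-\sqrt{E_k}$ are nondecreasing, and $\lambda_J<\lambda^*$ by hypothesis. Since $1-E_k\le2\lambda_k$, the Cauchy–Schwarz inequality and (4.2) give

$$\|a_k-a_0\|^2\le\Big(\sum_{i<k}\alpha_i\Big)\sum_{i<k}\alpha_i\|a_i-e_i\|^2\le\Lambda\lambda_k\le0.01\qquad(k\le J). \tag{4.3}$$

Thus $0.4\le\|a_k\|\le0.6$ and $\|s_k\|^2\ge0.49-0.36>1/8$. Summing (4.2) yields $\lambda_k\ge\mu k/8$.

As $\|y_J\|>r$, there is a first $k\le J$ with $\|y_k\|\ge r$. Then $\|x_k\|<r$. Also $0.6(k+2)\ge J/5$, so $k\ge J/4$ and $\lambda_k\ge\ell$. Choose $z\in[x_k,y_k]$ with $\|z\|=r$. We obtain

$$f(z)\le\|z-y_k\|+H(Tx_k,Tz)\le\|y_k-x_k\|\le1-\lambda_k.$$

The point $z$ is a nonnegative combination of $a_{k-1}$ and $a_k$. By (4.3),

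$$\angle(z,v)\le\arcsin\big(2\sqrt{\Lambda\lambda_k}\big)\le2.1\sqrt{\Lambda\lambda_k}.$$

It remains to take $\lambda=2^i\ell$ with $\lambda\le\lambda_k<2\lambda$. □

**Lemma 4.4.** *Under Condition A in the Euclidean plane, and for small $\varepsilon$, Algorithm 3.3 always solves (1.1). Its expected number of evaluations is $O(\varepsilon^{-7/8}\log^{5/2}(1/\varepsilon))$.*

*Proof.* Write $L=\ln(1/\mu)$. Since $f$ is 2-Lipschitz, a sweep never skips a point with $f\le(1-\lambda)\varrho$. By Lemma 4.3, each execution of Step 3 therefore multiplies $\varrho$ by at most $1-\lambda^*$. These executions cost $O(JL^2)$ in total.

Call the work between two visits to Step 1 a *round*, and let $\hat\lambda$ be the last value of $\lambda$ tried in it. The round multiplies $\varrho$ by at most $1-\hat\lambda/2$. Hence the algorithm stops after $O(L/\ell)$ rounds, each with $O(L)$ sweeps.

Let $\varrho_0\le1$ be the first value of $\varrho$, and put $W=\{f<\varrho_0\}\subset2B$. An additional uniform point is better than all $n$ samples with probability at most $1/(n+1)$. So the area of $W$ satisfies $\mathbb E|W|\le4\pi/n$.

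In a given round, put $\Delta=\varrho_0/\varrho-1$, and let $m$ be the length of $W\cap\{z:\|z-x\|=r\}$. Every stride of a sweep has length $s>\lambda\varrho/4$, and $f\le(1-\lambda)\varrho+4s$ along it. A stride with $s<(\Delta+\lambda)\varrho/4$ therefore lies in $W$. The arc has length at most $2.4J\varrho\sqrt{\Lambda\lambda}$, and $\varrho>\mu$. Thus the sweep costs at most

$$1+\frac{10J\sqrt{\Lambda\lambda}}{\Delta+\lambda}+\frac{4m}{\lambda\mu}. \tag{4.4}$$

The first terms of (4.4) sum to $O(L^2/\ell)$.

The second term is at most $10J\sqrt{\Lambda/\ell}\;\hat\lambda/(\Delta+\hat\lambda)$. A round increases $\Delta$ by at least $\hat\lambda/2$. Hence the rounds with $\Delta$ in an interval $[t,2t)$ contribute at most 3 to $\sum\hat\lambda/(\Delta+\hat\lambda)$. Every round after the first has $\ell/2\le\Delta\le1/\mu$, so this sum is $O(L)$. The second terms thus total $O(J\ell^{-1/2}L^{5/2})=O(\mu^{-7/8}L^{5/2})$.

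The third terms of one round total at most $8m/(\ell\mu)$. Integration in polar coordinates shows that the conditional expectation of $m$, given the past, is at most $5|W|/(J\mu)$. The expected total over all rounds is therefore

$$O\Big(\frac{L}{nJ\ell^2\mu^2}\Big)=O(\mu^{-7/8}L).$$

Adding the $n+1$ initial evaluations completes the proof. □

We turn to the lower bounds. A *path* is a function $g:\{0,\dots,M\}\to\mathbb Z$ with $g(0)=0$ and increments in $\{0,1\}$. A *question* $(k,w)$ asks whether $g(k)=w$.

**Lemma 4.5.** *A deterministic strategy that always finds $g(M)$ needs at least $M$ questions. For large $M$, a randomized strategy with success probability at least $1/2$ needs at least $cM/\log^2M$ questions, where $c>0$ is absolute.*

*Proof.* Answer "no" whenever some path is consistent with that answer. Then every "yes" is forced by earlier negative answers. Let $z_k$ be the number of negative answers in layer $k$. Let $Y_k\neq\emptyset$ be the set of heights reached in layer $k$ by initial segments of paths respecting those answers. Then $|Y_k|\ge|Y_{k-1}|+1-z_k$. After fewer than $M$ questions, $|Y_M|\ge2$.

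For the second assertion, let $L=1+\lfloor\log_2M\rfloor$. Attach independent uniform variables $\xi_I\in[0,1]$ to the dyadic intervals $I\subset[0,\infty)$ of lengths $1,2,\dots,2^{L-1}$. Then

$$g(k)=\Big\lfloor\frac1L\sum_I\xi_I\,|I\cap[0,k]|\Big\rfloor$$

is a random path. By averaging, we may fix a deterministic strategy that succeeds on it with probability at least $1/2$. Append its guess as a last question, and suppose that it then asks at most $Q$ questions.

For $0\le j<M$, obtain $g^j$ by resampling all $\xi_I$ with $I\subset[j,\infty)$. The pair $(g,g^j)$ is exchangeable, and the paths agree up to layer $j$. Let $\mathcal E_j$ be the event that the run on $g$ asks some $(k,w)$ with $k>j$ and $g^j(k)=w$.

The runs on $g$ and $g^j$ ask the same questions up to and including the first one beyond layer $j$ that lies on either path. Such a question exists if the run on $g$ succeeds. Hence $\mathcal E_j$, or the same event with the paths exchanged, has occurred. This gives $\mathbb P(\mathcal E_j)\ge1/4$.

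The interval $[j,k]$ contains one of our dyadic intervals of length at least $(k-j)/4$. Conditioning on all variables except its resampled one gives

$$\mathbb P\big(g^j(k)=w\mid(\xi_I)\big)\le\frac{4L}{k-j}.$$

Summing over $j$ and over the questions yields $M/4\le4QL(1+\ln M)$. □

Let $\omega\in\{1/2,1\}$. We call a vector $n$ *$\omega$-admissible* if there are a functional $\psi$ with $\psi(n)=1$ and a number $b>0$ with the following property. Put $Px=x-\psi(x)n$. For all $\mu\in(0,1]$ and $\sigma>0$, and every piecewise affine $h:[0,\infty)\to\mathbb R$ with Lipschitz constant at most $b\mu^{1-\omega}$, the mapping

$$x\mapsto x+[h(\|Px\|)-\psi(x)]_\sigma\,n \tag{4.5}$$

is $(1+\mu)$-Lipschitz.

An *$\omega$-relay* is a family of twelve *stations* $(p_i,n_i)$, with $p_i\in X$ and $n_i$ $\omega$-admissible, such that every $i$ and every sign $s=\pm1$ have a *target* $j\ne i$ for which

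$$sn_i+n_j\ \text{ and }\ sn_i-n_j\ \text{ are descent vectors at }\ p_j-p_i. \tag{4.6}$$

**Lemma 4.6.** *Every normed plane not isometric to $\ell_\infty^2$ has a $\frac12$-relay. If its unit ball is a polygon, it has a $1$-relay. The space $\ell_\infty^3$ has a $1$-relay.*

*Proof.* Consider first a plane. Call $a\ne0$ *regular* if, for some $n$ independent of $a$ and some $K\ge0$,

$$\|a+\beta n\|\le\|a\|+K\beta^2\quad\text{for all small }|\beta|.$$

Every norming functional of $a$ then vanishes at $n$. So it is unique, and it is the derivative $\phi$ of the norm at $a$. Take $\psi$ from Lemma 2.2 with $\nu=n$ and $u=a/\|a\|$. The linear parts of (4.5) are the identity and mappings $x\mapsto\phi(x)(u+\beta n)$ with $|\beta|\le b\mu^{1-\omega}$. Hence every nonzero multiple of $n$ is $\frac12$-admissible, and it is $1$-admissible if $K=0$.

Regular points are dense by Lemma 2.1(iii). For a polygon, those with $K=0$ are dense, and we use only these. If the derivatives on this dense set belonged to two pairs $\pm\phi,\pm\phi'$, the norm would equal $\max\{|\phi|,|\phi'|\}$, which is excluded. Thus there are three regular points with pairwise independent derivatives.

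Choose nonzero multiples $a_0,a_1,a_2$ of these points with $a_1=a_0+a_2$. Put $a_{k+3}=-a_k$, with indices modulo 6. Then

$$a_{k\pm1}-a_k=a_{k\pm2},\qquad a_{k+2}+a_{k-2}=-a_k.$$

Let $\phi_k$ be the derivative at $a_k$, and let $m_k=m_{k+3}$ span its kernel. The numbers $\phi_{k+2}(m_k)$ and $\phi_{k-2}(m_k)$ are nonzero. They have opposite signs. Indeed, if both had sign $s$, Lemma 2.2 with $\nu=sm_k$ and $u=a_k/\|a_k\|$ would give $\psi(a_{k\pm2})>0$, although $\psi(a_k)=0$.

For small $\eta>0$, take six *outer* stations $(a_k,m_k)$ and six *inner* stations $((1-\eta)a_k,\eta m_{k+1})$.

For the outer station $k$ and a sign $s$, choose the sign $\pm$ with $s\phi_{k\pm2}(m_k)>0$. The target is the inner station $k\pm1$. As $\eta\to0$, the displacement in (4.6) tends to $a_{k\pm2}$ and both vectors tend to $sm_k$. So (4.6) holds by openness.

For the inner station $k$ and a sign $s$, we have

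$$\phi_k(s\eta m_{k+1}\pm m_k)=s\eta\,\phi_k(m_{k+1})\ne0.$$

If this number is positive, the target is the outer station $k$, at displacement $\eta a_k$. Otherwise it is the outer station $k+3$, at displacement $-(2-\eta)a_k$. In both cases (4.6) holds.

In $\ell_\infty^3$, each coordinate vector $e_k$ is $1$-admissible with $\psi(x)=x_k$ and $b=1$. This is because (4.5) replaces $x_k$ by the median of $x_k-\sigma$, $h(\|Px\|)$, and $x_k+\sigma$. Take the four stations $((0,s_2,2s_3),e_1)$, where $s_2,s_3=\pm1$, and their cyclic shifts. For the sign $s$, the target is $((2s,0,s_3),e_2)$. The displacement is $(2s,-s_2,-s_3)$, so (4.6) holds. □

We now hide a path at every station. Mapping (4.5) reveals on which side of the path a point lies. The relay supplies both possible answers at once, and so erases this information.

**Lemma 4.7.** *Let $X$ be a plane or $\ell_\infty^3$, and suppose that it has an $\omega$-relay. There are $c_0,c_1,\rho>0$ with the following property. For small $\mu>0$ and $M=\lfloor c_0\mu^{-\omega}\rfloor$, each path $g$ defines a $(1-\mu)$-contraction $S_g:\rho B\to CB(\rho B)$, with at most 24 points in each value, such that*

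(i) *every evaluation of $S_g$ can be simulated by at most six questions;*

(ii) *$g(M)$ can be read off from any $x$ with $d(x,S_gx)\le c_1\mu$.*

*Proof.* Let $\psi_j,P_j$ belong to $n_j$, with a common constant $b\le1$. Put

$$t_j(x)=\|P_j(x-p_j)\|,\qquad w_j(x)=\psi_j(x-p_j).$$

Since (4.6) is an open condition, we may move the points slightly so that $w_j(p_i)\ne0$ for $i\ne j$. For a pair $(i,s)$ with target $j$, let $s'=-\operatorname{sgn}w_j(p_i)$. Fix $\Sigma\ge2$ so large that each

$$\nu_{i,s}=sn_i-s'n_j-(p_j-p_i)/\Sigma$$

is a descent vector at $p_j-p_i$, and apply Lemma 2.3 to these vectors.

Let $U_j=\{x:t_j(x)\le r,\ |w_j(x)|\le r\}$. Fix $r\in(0,1]$ so small that:

- each $U_j$ lies in all the balls around $p_j$ given by Lemma 2.3;
- for $i\ne j$, the function $w_j$ has constant sign and modulus greater than $r$ on $U_i$.

In particular, the sets $U_j$ are disjoint. Put

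$$c_0=\frac{rb}{16\Sigma},\qquad\theta=1-2\mu,\qquad\sigma=\frac{2\mu\Sigma}\theta.$$

Take $\mu\le1/4$ so small that $\sigma\le r/2$, the mappings $R_{i,s}$ of Lemma 2.3 exist, and the $\sigma\max_i\|n_i\|$-neighborhood of each $U_j$ still lies in those balls.

Extend $g$ affinely between integers and constantly outside $[0,M]$. Define

$$h(t)=2\sigma\,g\big(2M(1-t/r)\big).$$

Then $0\le h\le r/2$, and $h$ has Lipschitz constant at most $b\mu^{1-\omega}$. Also $h(t)=0$ for $t\ge r$, and $h(t)=2\sigma g(M)$ for $t\le r/2$. With $j$ the target of $(i,s)$, set

$$G_jx=x+[h(t_j(x))-w_j(x)]_\sigma n_j,\qquad D_jx=p_j+\theta(x-p_j),\qquad F_{i,s}=D_jR_{i,s}G_j.$$

Let $S_gx$ be the set of all the points $F_{i,s}x$.

Each $F_{i,s}$ has Lipschitz constant at most $\theta(1+\mu)\le1-\mu$. Moreover, $\|F_{i,s}0\|\le\rho\mu$ for a constant $\rho$ independent of $\mu$ and $g$. Hence $S_g$ is a $(1-\mu)$-contraction of $\rho B$.

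On $U_i$, we have $G_jx=x+s'\sigma n_j$. Using $\theta\sigma=(1-\theta)\Sigma$, we obtain

$$F_{i,s}x=D_i(x+s\sigma n_i)\ \text{ on }U_i,\qquad F_{i,s}x=D_jG_jx\ \text{ on }U_j. \tag{4.7}$$

(i) Outside $U_j$, the mapping $G_j$ does not depend on $g$. So it suffices to consider $x\in U_j$. The points $F_{i,s}x$ whose target differs from $j$ are known. By (4.7), they include

$$F_{j,\pm1}x=D_j(x\pm\sigma n_j).$$

The remaining points all equal $D_jG_jx$. This is one of the two displayed points unless $|h(t_j(x))-w_j(x)|<\sigma$.

The last inequality reads $|g(\tau)-\zeta|<1/2$, where $\zeta=w_j(x)/(2\sigma)$ and $\tau\in[k-1,k]\subset[0,M]$ are known. It forces $g(k-1),g(k)\in(\zeta-3/2,\zeta+3/2)$, and this interval contains at most three integers. Six questions therefore either exclude the inequality or determine $g(\tau)$. In both cases they determine the set $S_gx$.

(ii) By (4.7), the point $z=p_j+\theta h(0)n_j$ is fixed by $F_{i,s}$. Choose $c_1$ so that $c_1\|P_j\|\le r/2$ and $c_1\|\psi_j\|\le r/2$ for all $j$. If $\|F_{i,s}x-x\|\le c_1\mu$, the contraction property gives $\|x-z\|\le c_1$. Hence $x\in U_j$ and $t_j(x)\le r/2$, and

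$$\mu/2\ge|\psi_j(F_{i,s}x-x)|=\big|\theta[h(0)-w_j(x)]_\sigma-2\mu w_j(x)\big|.$$

If $|h(0)-w_j(x)|\ge\sigma$, the right side would be at least $2\mu(\Sigma-1)\ge2\mu$. Thus $g(M)$ is the integer nearest to $w_j(x)/(2\sigma)$, where $j$ is identified by $x\in U_j$. □

**Theorem 4.1.** *Let $C$ be a nonempty compact convex subset of a real normed space $X$. The following statements hold for all sufficiently small $\varepsilon>0$, with constants depending only on $X$ and $C$.*

(i) *$N(C,\varepsilon)\le4\operatorname{diam}(C)/\varepsilon$.*

(ii) *If $X=\ell_\infty^2$, then $N(C,\varepsilon)=O(\log^2(1/\varepsilon))$.*

(iii) *If $X$ is the Euclidean plane, then $N_r(C,\varepsilon)=O(\varepsilon^{-7/8}\log^{5/2}(1/\varepsilon))$.*

(iv) *If $X$ is a plane not isometric to $\ell_\infty^2$, then, for some $c>0$ and $\omega=1/2$,*

$$N(B,\varepsilon)\ge c\,\varepsilon^{-\omega},\qquad N_r(B,\varepsilon)\ge\frac{c\,\varepsilon^{-\omega}}{\log^2(1/\varepsilon)}. \tag{4.8}$$

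(v) *If $X=\ell_\infty^3$, or if $X$ is a plane whose unit ball is a polygon with at least six sides, then (4.8) holds with $\omega=1$. In particular, $N(B,\varepsilon)=\Theta(1/\varepsilon)$.*

*The lower bounds hold already for $(1-c'\varepsilon)$-contractions with at most 24 points in each value, where $c'>0$ depends only on $X$.*

*Proof.* Parts (i) and (ii) follow from Lemmas 4.1 and 4.2. Part (iii) follows from Lemma 4.4 and Markov's inequality.

For (iv) and (v), take the relay of Lemma 4.6 and put $\mu=\rho\varepsilon/c_1$ in Lemma 4.7. Apply an algorithm using $k$ evaluations to the mapping $x\mapsto\rho^{-1}S_g(\rho x)$ on $B$. By Lemma 4.7, it finds $g(M)$ with at most $6k$ questions and at least the same success probability. Lemma 4.5 now gives (4.8). □

**Corollary 4.2.** *For a real normed space $X\ne\{0\}$, the following are equivalent:*

(a) *$N(C,\varepsilon)=O(\log^2(1/\varepsilon))$ for every nonempty compact convex $C\subset X$;*

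(b) *for every such $C$, the number $N_r(C,\varepsilon)$ is bounded by a polynomial in $\log(1/\varepsilon)$;*

(c) *$X$ is isometric to $\mathbb R$ or to $\ell_\infty^2$.*

*If $X$ is finite-dimensional and polyhedral and (c) fails, then $N(C,\varepsilon)=\Theta(1/\varepsilon)$ for some two-dimensional central section $C$ of $B$.*

*Proof.* Since $\mathbb R$ embeds isometrically in $\ell_\infty^2$, Theorem 4.1(ii) shows that (c) implies (a). Clearly (a) implies (b). If (c) fails, then $X$ contains a plane not isometric to $\ell_\infty^2$, by Lemma 2.4 when $\dim X\ge3$. Apply Theorem 4.1(iv) to its unit ball, and Theorem 4.1(v) in the polyhedral case. □

Finally, an endpoint removes the difficulty for contractions in every plane. The proof is the classical cutting argument, as in [6].

**Proposition 4.3.** *Let $X$ be a plane and $0<\mu,\varepsilon\le1$. Let $S:B\to CB(B)$ be a $(1-\mu)$-contraction with $Sp=\{p\}$ for some $p$. Then (1.1) can be solved with $O(\log(2/(\mu\varepsilon)))$ evaluations.*

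*Proof.* Start with $K=B$. Let $x$ be the centroid of $K$, and take $y\in Sx$. Stop if $\|y-x\|\le\varepsilon$. Otherwise replace $K$ by $K\cap\{z:\psi(z-x)\ge0\}$, where $\psi$ is given by Lemma 2.2 for $\nu=y-x$.

In the latter case $\|x-p\|>\varepsilon/2$. For $\|z-p\|\le\mu\varepsilon/4$, we get

$$\|z-y\|\le\|z-p\|+(1-\mu)\|x-p\|<\|z-x\|,$$

so $\psi(z-x)>0$. Thus $K$ always contains $p+\frac{\mu\varepsilon}8(B-p)$, and Lemma 2.1(iv) bounds the number of cuts. □

**Remark 4.1.** Our results compare with earlier work as follows.

(i) The optimality result in [5] needs a growing dimension. Theorem 4.1(v) gives optimality in dimension two.

(ii) The polylogarithmic bounds in [6, 8, 9] do not extend to general finite-valued contractions. For the maximum norm, such bounds fail exactly from dimension three on.

(iii) The lower bounds pass to unit balls of larger finite-dimensional spaces through a linear projection $P$ of norm one, since $d(Px,SPx)\le d(x,SPx)$. Hence the order is $1/\varepsilon$ on the unit ball of every $\ell_\infty^d$ with $d\ge3$.

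## 5. EXAMPLES

**Example 5.1.** For $0\le t<1$, consider the norm

$$\|x\|_t=\max\Big\{|x_1|,\ |x_2|,\ \frac{|x_1|+|x_2|}{2-t}\Big\}.$$

For $t=0$, the unit ball is a square and $N(B,\varepsilon)=O(\log^2(1/\varepsilon))$. For every $t>0$, it is an octagon and $N(B,\varepsilon)=\Theta(1/\varepsilon)$. Thus cutting arbitrarily small corners from the square changes the order to the worst possible one.

**Example 5.2.** In the problem of [2], let both Hilbert spaces be $\mathbb R^2$ and both constraint sets be $B$. Let the linear operator be the identity, and let the bifunctions and monotone operators vanish. Take for $S_1$ a rescaled mapping from Lemma 4.7. It is $0$-demicontractive, it has fixed points, and $I-S_1$ is demiclosed at zero. Among the hypotheses on the problem, only the endpoint condition fails.

By Theorem 4.1(iv), every deterministic method needs at least $c\,\varepsilon^{-1/2}$ evaluations on this family. With an endpoint and the same contraction constant, $O(\log(1/\varepsilon))$ evaluations would suffice by Proposition 4.3.

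## 6. CONCLUSION

Without the endpoint condition, polylogarithmic complexity on all compact convex sets occurs only on the line and in $\ell_\infty^2$. On the unit balls of all other polygonal planes and of $\ell_\infty^3$, the anchored method has the optimal deterministic order. In the Euclidean plane, randomized extrapolation improves on that order.

Two questions are not settled here. For the Euclidean disc, we only locate the randomized exponent between $1/2$ and $7/8$. Also, our lower bounds use nonconvex values, and they do not decide the complexity for convex-valued mappings.

## REFERENCES

[1] S.B. Nadler, Multi-valued contraction mappings, Pacific J. Math. 30 (1969), 475-488.

[2] V.A. Uzor, T.O. Alakoya, O.T. Mewomo, Modified forward-backward splitting method for split equilibrium, variational inclusion, and fixed point problems, Appl. Set-Valued Anal. Optim. 5 (2023), 95-119.

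[3] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957-961.

[4] S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, SIAM J. Optim. 27 (2017), 640-660.

[5] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of ICML, 2022.

[6] Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly contracting mappings, J. Complexity 15 (1999), 200-213.

[7] S. Shellman, K. Sikorski, A two-dimensional bisection envelope algorithm for fixed points, J. Complexity 18 (2002), 641-659.

[8] X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, Proceedings of STOC, 2024.

[9] S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089.

[10] E.V. Vlatakis-Gkaragkounis, P. Xiong, On the complexity of finding fixed points for set-valued contractions, arXiv:2609.14101.

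[11] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379-416.

[12] S. Bubeck, D. Mikulincer, How to trap a gradient flow, Proceedings of COLT, 2020.

[13] A. Hollender, M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, arXiv:2310.09157.

[14] S. Aaronson, Lower bounds for local search by quantum arguments, SIAM J. Comput. 35 (2006), 804-824.

[15] O. Häggström, E. Mossel, Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions, Ann. Probab. 26 (1998), 1212-1231.

[16] D. Aldous, Minimization algorithms and random walk on the $d$-cube, Ann. Probab. 11 (1983), 403-413.

[17] Yu.G. Evtushenko, Numerical methods for finding global extrema (case of a non-uniform mesh), USSR Comput. Math. Math. Phys. 11 (1971), 38-54.

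[18] L.A. Karlovitz, The construction and application of contractive retractions in 2-dimensional normed linear spaces, Indiana Univ. Math. J. 22 (1972), 473-481.

[19] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934), 837-842.

[20] L.C. Evans, R.F. Gariepy, Measure Theory and Fine Properties of Functions, CRC Press, Boca Raton, 1992.

[21] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960), 1257-1261.
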